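\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\tE}{\tilde{\mathbf{E}}}
\newcommand{\test}{{\mathrm{test}}}
\newcommand{\aloo}{\hat{\alpha}^{\mathrm{LOO}}}

\title{Backward Conformal Prediction with Two Sample Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{bcp}: in Backward Conformal Prediction, the leave-one-out estimator $\aloo$ approximates the marginal miscoverage $\E[\tilde\alpha]$ with error $O_P(1/\sqrt n)$. Earlier proofs replace vectors of e-values by independent surrogates and control the effect of this replacement. We compute the error directly. Summing a known closed form for the miscoverage, which we rederive, shows that the estimator is a product of two sample means and that its target is the product of their expectations, up to explicit terms of order $1/n$. Chebyshev's inequality finishes the proof. The same identity gives the $O(1/n)$ variance bound and a smaller finite-sample error bound. We also give brief proofs for data-dependent size constraints and for scores that only have a finite variance.
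\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} turns the output of a trained model into a set of plausible labels. From calibration data $\{(X_i,Y_i)\}_{i=1}^n$ and a level $\alpha$ chosen beforehand, it builds a set such that
\[
\Prob\big(Y_\test\in\hat C_n^\alpha(X_\test)\big)\ge 1-\alpha
\]
whenever the calibration and test points are exchangeable. The user has no say in how many labels this set contains. \emph{Backward Conformal Prediction}, due to \citet{bcp}, starts instead from a budget on that number.

\begin{definition}[Size constraint rule]
Let $\cY$ be a finite label space. A \emph{size constraint rule} $\cT$ assigns a budget in $\{1,\dots,|\cY|\}$ to each calibration set and test feature. When the rule is constant, $\cT$ also stands for its value.
\end{definition}

The method selects the smallest level $\tilde\alpha$ that meets the budget. To first order in a Taylor expansion, the coverage is then at least $1-\E[\tilde\alpha]$ \citep{evalues}. Since $\E[\tilde\alpha]$ is unknown, one reports a leave-one-out estimate $\aloo$. The main theorem of \citet[Theorem~3.1]{bcp} justifies this for constant rules:
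\begin{equation}
\label{eq:rate}
\big|\aloo-\E[\tilde\alpha]\big|=O_P\Big(\frac1{\sqrt n}\Big).
\end{equation}

\paragraph{Existing proofs.}
The original proof first shows that the level is a Lipschitz function of a vector of e-values, using bump functions and the Implicit Function Theorem. It then replaces the random denominators of the e-values by the mean score and bounds three error terms. The simplest later proof that we know is that of \citet{meghrazi}, who also allow covariate shift. They obtain the Lipschitz property from an order statistic, which removes the smoothing. Even without covariate shift, their argument still needs that property, the surrogate vectors, and perturbation bounds for the calibration folds and for the test point.

\paragraph{A direct computation.}
Our proof of the theorem needs none of these steps. The level has a closed form, recorded by \citet{liu} and \citet{su}, in which a sum of calibration scores is multiplied by a function of the test feature. We observe that this product survives both averaging over the folds and taking expectations. For suitable bounded i.i.d.\ pairs $(U_i,V_i)$ with sample means $\bar U$ and $\bar V$,
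\[
\aloo=\bar U\,\bar V+O(1/n),\qquad \E[\tilde\alpha]=\E[U_1]\,\E[V_1]+O(1/n).
\]
Thus \eqref{eq:rate} reduces to the fact that a sample mean has variance $O(1/n)$. The complete argument, including the closed form, is Lemma~\ref{lem:closed} and the proof that follows it.

\section{Method}

We recall the procedure of \citet{bcp} in their notation. Throughout, $n\ge2$, and the calibration points and the test point are i.i.d.\ copies of a pair $(X,Y)$. The score $S:\mathcal X\times\cY\to(0,\infty)$ is a fixed measurable function. We write $S_i:=S(X_i,Y_i)$, $a\wedge b:=\min(a,b)$ and $\|Z\|_2:=\E[Z^2]^{1/2}$. A bar denotes an average over the $n$ calibration points.

\subsection{Conformal e-prediction}

Conformal e-prediction \citep{vovk2025} retains the labels whose e-value is below $1/\alpha$. Here the e-values form the ratio vector
\[
\bE^\test_y:=\frac{(n+1)\,S(X_\test,y)}{\sum_{i=1}^nS_i+S(X_\test,y)},\qquad y\in\cY;
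\]
see \citet{wang} and \citet{balinsky} for this construction. The level selected by the budget is
\begin{equation}
\label{eq:level}
\tilde\alpha:=\inf\big\{\alpha\in(0,1):\#\{y:\bE^\test_y<1/\alpha\}\le\cT\big\},
\end{equation}
where $\cT$ is evaluated at the calibration set and $X_\test$, and $\inf\varnothing:=1$.

\subsection{Leave-one-out estimator}

Letting the $j$-th calibration point act as the test point gives the ratio vector
\[
\bE^j_y:=\frac{n\,S(X_j,y)}{\sum_{i\ne j}S_i+S(X_j,y)},\qquad y\in\cY.
\]
Define $\tilde\alpha_j$ by \eqref{eq:level}, with $\bE^j$ in place of $\bE^\test$ and with $\cT$ evaluated at $\{(X_i,Y_i)\}_{i\ne j}$ and $X_j$. The estimator is
\[
\aloo:=\frac1n\sum_{j=1}^n\tilde\alpha_j.
\]

\section{Theoretical analysis}
\label{sec:theory}

Put $\mu:=\E[S(X,Y)]$ and $\tE^j_y:=S(X_j,y)/\mu$ for $j\in\{1,\dots,n,\test\}$. When the score has an upper bound $S_{\max}$, we set $K:=S_{\max}/\mu\ge1$. When it also has a lower bound $S_{\min}>0$, we set $\kappa:=S_{\max}/S_{\min}\ge K$.

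\subsection{Constant size constraint rule}

For a constant rule, \citet{bcp} assume that $0<S_{\min}\le S\le S_{\max}$, that $n>\kappa$, and that almost surely each vector $\bE$ among $\bE^\test,\bE^j,\tE^\test,\tE^j$ satisfies
\begin{itemize}
\item[(P1)] $1\le\#\{y:\bE_y<1\}\le\cT<|\cY|$;
\item[(P2)] no entry of $\bE$ equals $1$.
\end{itemize}
Let $Q(x)$ be the $(\cT+1)$-th smallest of the scores $(S(x,y))_{y\in\cY}$, counted with multiplicity. Our two variables are
\[
U_i:=\frac{S_i}{\mu},\qquad V_i:=\frac{\mu}{Q(X_i)},
\]
with means $\E[U_i]=1$ and $v:=\E[V_i]$. We define $V_\test$ in the same way.

\begin{theorem}
\label{thm:main}
Let $\cT$ be constant, let $0<S\le S_{\max}$, and suppose that {\rm(P1)} holds. Then, almost surely, $U_i\in[0,K]$, $V_i\in[0,1]$, and
\begin{equation}
\label{eq:main}
\big|\aloo-\E[\tilde\alpha]\big|\le|\bar U-1|+|\bar V-v|+\frac Kn.
\end{equation}
In particular, $\big|\aloo-\E[\tilde\alpha]\big|=O_P(1/\sqrt n)$.
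\end{theorem}

These hypotheses are a subset of the original ones, so the statement contains Theorem~3.1 of \citet{bcp}. We do not need $S_{\min}$, the condition $n>\kappa$, or (P2). The proof does not use the leftmost inequality in (P1) either.

The proof has two steps. We first solve \eqref{eq:level} by sorting the scores. We then average the solution over the folds, and take its expectation at the test point, to obtain
\begin{equation}
\label{eq:identity}
\aloo=\bar U\,\bar V+\frac{1-\overline{UV}}{n},\qquad
\E[\tilde\alpha]=v+\frac{1-v}{n+1},
\end{equation}
where $\overline{UV}:=\frac1n\sum_jU_jV_j$. Subtracting gives \eqref{eq:main}. All proofs for this section are in Appendix~\ref{app:proofs}.

\begin{remark}
\label{rem:explicit}
Let $\delta\in(0,1)$ and $t:=\sqrt{\log(4/\delta)/(2n)}$. Inequality \eqref{eq:main} implies that, with probability at least $1-\delta$,
\begin{equation}
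\label{eq:explicit}
\big|\aloo-\E[\tilde\alpha]\big|\le K\Big(t+\frac1n\Big)+t.
\end{equation}
The corresponding bound of \citet[Remark~3.2]{bcp}, valid for $n>\kappa$, is
\[
K\,\frac{t+2/n}{1/\kappa-1/n}+t+2K\kappa\,\frac{n+1}{n}\sqrt{\frac{\pi}{2(n+1)}}.
\]
Since $0<1/\kappa-1/n<1$, the bound \eqref{eq:explicit} is always smaller. Replacing $K$ by $\kappa$ makes both bounds computable, and ours then grows linearly in $\kappa$ rather than quadratically.
\end{remark}

Taking $L^2$ norms in \eqref{eq:main} also gives the variance bound of \citet[Theorem~3.3]{bcp}.

\begin{theorem}
\label{thm:variance}
In the setting of Theorem~\ref{thm:main},
\[
\Var(\aloo)\le\E\big[(\aloo-\E[\tilde\alpha])^2\big]\le\frac{4K^2}{n}.
\]
\end{theorem}

\begin{remark}
\label{rem:P1}
Property (P1) is a strong assumption. Applied to $\bE^\test$, it gives $\bar S\le Q(X_\test)$ almost surely. By independence, for almost every feature $x$,
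\[
\Prob\big(S_1>Q(x)\big)^n\le\Prob\big(\bar S>Q(x)\big)=0,
\]
so $Q(x)$ is at least the essential supremum of the true-label score. In Appendix~\ref{app:moment} we show that one scalar inequality suffices to remove (P1), together with the boundedness of the score.
\end{remark}

\subsection{General case}

For an arbitrary rule, \citet[Theorem~3.5]{bcp} assume the following in place of (P1) and (P2):
\begin{itemize}
\item[(P3)] for some $L>0$ not depending on $n$, almost surely,
\[
\Big|\sum_{j=1}^n\big(\tilde\alpha_j-\E[\tilde\alpha]\big)\Big|\le L\max_{y\in\cY}\Big|\sum_{j=1}^n\big(\bE^j_y-c_y\big)\Big|.
\]
\end{itemize}
The centering is $c_y=\E[\tE^\test_y]$ in their main text and $c_y=\E[\bE^\test_y]$ in their appendix. We cover both.

\begin{theorem}
\label{thm:general}
Let $0<S_{\min}\le S\le S_{\max}$, and suppose that {\rm(P3)} holds with either centering. Then
\[
\big\|\aloo-\E[\tilde\alpha]\big\|_2\le\frac{LK}{\sqrt n}\Big(3\kappa+\frac{\sqrt{|\cY|}}{2}\Big).
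\]
In particular, $\big|\aloo-\E[\tilde\alpha]\big|=O_P(1/\sqrt n)$.
\end{theorem}

Because (P3) is a hypothesis about the ratio vectors, here we keep the comparison between $\bE^j$ and $\tE^j$ made by \citet{bcp}. A single inequality in terms of $|\bar U-1|$ handles every fold and the test point at once, and no tail bound has to be integrated.

\section{Conclusion}

Under the hypotheses of the original consistency theorem, the leave-one-out estimator is a product of two sample means up to a term of order $1/n$. Its rate, its variance and its deviation bound all follow from this fact. Our results concern the estimation of $\E[\tilde\alpha]$; the accuracy of the Taylor approximation that links $\E[\tilde\alpha]$ to coverage is a separate question. It would also be useful to replace (P3) by a condition that can be checked for concrete rules, such as those based on nearest neighbors.

\appendix

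\section{Further related work}

The closed form in Lemma~\ref{lem:closed} is not new. \citet[Corollary~3.4]{liu} state it for both the test level and the leave-one-out levels, and use it to optimize over transformations of the score. Their consistency theorem is a separate result, proved by comparison with mean-normalized scores. \citet[Proposition~3.1]{su} express the level as the reciprocal e-value of the first excluded label and note when it is below one.

\citet{meghrazi} give the order-statistic formula with its truncation at one. They prove the rate \eqref{eq:rate} for bounded nonnegative scores with positive mean, without (P1) or (P2), and with bounded importance weights. Theorem~\ref{thm:moment} below contains the unweighted case of their result. We do not treat weights.

Our contribution is the proof of consistency through \eqref{eq:identity}, which we have not seen in these works, and the bounds that come with it. The algebra behind \eqref{eq:identity} is standard. The sum $\sum_{i\ne j}U_iV_j$ is a multiple of a U-statistic of order two \citep{hoeffding48}, and adding its diagonal turns it into a product.

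\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

A random variable with values in $[0,b]$ is within $b/2$ of the midpoint, so its variance is at most $b^2/4$. The mean of $n$ i.i.d.\ copies therefore satisfies
\begin{equation}
\label{eq:mean}
\big\|\bar Z-\E[Z_1]\big\|_2\le\frac{b}{2\sqrt n}.
\end{equation}

\subsection{Constant size constraint rule}

\subsubsection{Closed form of the levels}

\begin{lemma}
\label{lem:closed}
For a constant rule $\cT<|\cY|$,
\[
\tilde\alpha=1\wedge\frac{1+V_\test\sum_{i=1}^nU_i}{n+1},\qquad
\tilde\alpha_j=1\wedge\frac{1+V_j\sum_{i\ne j}U_i}{n}.
\]
Under {\rm(P1)}, both fractions and all the $V_j$ are at most $1$ almost surely.
\end{lemma}

\begin{proof}
A positive vector has at most $\cT$ entries strictly below $c$ if and only if its $(\cT+1)$-th smallest entry $e$ satisfies $e\ge c$. Taking $c=1/\alpha$ shows that its level \eqref{eq:level} is $1\wedge(1/e)$. Taking $c=1$ shows that (P1) implies $1/e\le1$.

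In each of $\bE^\test$, $\bE^j$ and $\tE^j$, the entry for $y$ is an increasing function of the score of $y$. Hence $e$ is obtained by substituting $Q$ for that score. For these three vectors, $1/e$ equals the first fraction, the second fraction, and $V_j$, respectively.
\end{proof}

\subsubsection{Properties of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:closed}, the truncations can be dropped and $V_j\in[0,1]$. Averaging over $j$ gives
\[
\aloo=\frac1n\sum_{j=1}^n\frac{1+V_j(n\bar U-U_j)}{n}=\bar U\,\bar V+\frac{1-\overline{UV}}{n}.
\]
Since $V_\test$ is independent of the $U_i$, which have mean one,
\[
\E[\tilde\alpha]=\frac{1+nv}{n+1}=v+\frac{1-v}{n+1}.
\]
Subtracting,
\[
\aloo-\E[\tilde\alpha]=(\bar U-1)\,\bar V+(\bar V-v)+\Big(\frac{1-\overline{UV}}{n}-\frac{1-v}{n+1}\Big).
\]
We have $U_j\in[0,K]$, so $\overline{UV}\in[0,K]$, while $\bar V,v\in[0,1]$. The last bracket thus lies in $[-K/n,\,1/n]$, which proves \eqref{eq:main}. By \eqref{eq:mean} and Chebyshev's inequality, $\bar U-1$ and $\bar V-v$ are $O_P(1/\sqrt n)$.
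\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:explicit}]
For i.i.d.\ variables in $[0,b]$, the inequality of \citet{hoeffding63} states that $\Prob(|\bar Z-\E[Z_1]|>bt)\le2e^{-2nt^2}$, which equals $\delta/2$ for our $t$. So, with probability at least $1-\delta$, both $|\bar U-1|\le Kt$ and $|\bar V-v|\le t$. Substituting in \eqref{eq:main} gives \eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
The variance is at most the mean squared distance to any constant. By \eqref{eq:main} and \eqref{eq:mean},
\[
\big\|\aloo-\E[\tilde\alpha]\big\|_2\le\frac{K+1}{2\sqrt n}+\frac Kn\le\frac{2K}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{General case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $j\in\{1,\dots,n,\test\}$ and $y\in\cY$. Then $\bE^j_y=S(X_j,y)/D$, where $D$ is the average of the calibration scores after one score has been replaced (if $j\le n$) or appended (if $j=\test$). In both cases $D\ge S_{\min}$ and $|D-\bar S|\le S_{\max}/n$. Therefore
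\[
\big|\tE^j_y-\bE^j_y\big|=\bE^j_y\,\Big|\frac D\mu-1\Big|\le\kappa\Big(|\bar U-1|+\frac Kn\Big)=:\Delta.
\]
In particular, either choice of $c_y$ is within $\E[\Delta]$ of $\E[\tE^\test_y]$. Dividing (P3) by $n$ gives
\[
\big|\aloo-\E[\tilde\alpha]\big|\le L\Big(\Delta+\E[\Delta]+\max_{y\in\cY}\Big|\frac1n\sum_{j=1}^n\tE^j_y-\E[\tE^\test_y]\Big|\Big).
\]
By \eqref{eq:mean}, $\E[\Delta]\le\|\Delta\|_2\le3\kappa K/(2\sqrt n)$. For each $y$, the $\tE^j_y$ are i.i.d.\ copies of $\tE^\test_y\in[0,K]$. Bounding the squared maximum by the sum of squares and using \eqref{eq:mean} again, the maximum has $L^2$ norm at most $K\sqrt{|\cY|}/(2\sqrt n)$. Adding the three terms proves the $L^2$ bound, and Markov's inequality gives the rate in probability.
\end{proof}

\section{Consistency from a Second Moment Alone}
\label{app:moment}

Without (P1), the truncation in Lemma~\ref{lem:closed} may be active and \eqref{eq:identity} may fail. We then compare the levels with i.i.d.\ variables, following the idea of \citet{bcp} and \citet{meghrazi}. The comparison is short because the calibration scores appear in the numerator of the closed form, so there is no random denominator to keep away from zero. In this section scores may vanish, with the convention $0/0:=0$ in the ratio vectors.

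\begin{theorem}
\label{thm:moment}
Let $\cT<|\cY|$ be constant. Let $S\ge0$ satisfy $0<\mu<\infty$ and $\sigma^2:=\Var(U_1)<\infty$. Then, for every $n\ge2$,
\[
\big\|\aloo-\E[\tilde\alpha]\big\|_2\le\frac{2\sigma}{\sqrt{n-1}}+\frac1{2\sqrt n}+\frac2n.
\]
In particular, \eqref{eq:rate} holds and $\Var(\aloo)=O(1/n)$.
\end{theorem}

\begin{proof}
For $u,w\ge0$, the number $1\wedge(uw)$ lies between $1\wedge w$ and $u(1\wedge w)=u\wedge(uw)$. Hence
\begin{equation}
\label{eq:scalar}
\big|(1\wedge uw)-(1\wedge w)\big|\le|u-1|.
\end{equation}
Let $\bar U_{-j}$ be the mean of $(U_i)_{i\ne j}$, and put $W_j:=1\wedge V_j$, with $W_j:=1$ if $Q(X_j)=0$. We claim that
\[
|\tilde\alpha_j-W_j|\le|\bar U_{-j}-1|+\frac1n.
\]
If $Q(X_j)=0$, then more than $\cT$ entries of $\bE^j$ vanish, so $\tilde\alpha_j=1=W_j$. If $Q(X_j)>0$, the formula of Lemma~\ref{lem:closed} still holds, because the entries of $\bE^j$ remain nondecreasing in the score. It reads
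\[
\tilde\alpha_j=\frac1n+\frac{n-1}{n}\big(1\wedge\bar U_{-j}V_j\big),
\]
which is within $1/n$ of $1\wedge\bar U_{-j}V_j$. The claim now follows from \eqref{eq:scalar}.

Thus $\|\tilde\alpha_j-W_j\|_2\le\varepsilon:=\sigma/\sqrt{n-1}+1/n$, and so $\|\aloo-\bar W\|_2\le\varepsilon$. The same claim for $n+1$ points, with the test point left out, gives $|\E[\tilde\alpha]-\E[W_1]|\le\varepsilon$. Finally, $\|\bar W-\E[W_1]\|_2\le1/(2\sqrt n)$ by \eqref{eq:mean}. The triangle inequality completes the proof.
\end{proof}

\end{document}
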